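# Projective limit random states on von Neumann algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on the probability measures over a Polish space can be specified by its marginals on finite partitions, provided they are consistent under merging of cells and have a σ-additive mean. We solve the corresponding problem when events are projections on an infinite-dimensional separable Hilbert space, so that two partitions need not have a common refinement. A consistent family with σ-additive mean comes from a random density operator if and only if the probability that two observations share a cell has infimum zero over all partitions. More generally, on a separably acting, properly infinite von Neumann algebra, we represent every consistent family by a random positive functional and a Kingman paintbox of atoms. Among separably acting algebras without a commutative summand, only the properly infinite ones admit this representation. The main step is a multilinear Gleason theorem for functions defined only on tuples of mutually orthogonal projections.

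## 1. Introduction

Ferguson [7] defined the Dirichlet process by prescribing the law of $(X(A_1),\dots,X(A_n))$ for each finite partition of the sample space. Orbanz [17] showed that, on a Polish space, this method produces every prior: a family of laws on simplices consists of the marginals of a random probability measure exactly when it is projective and its mean is σ-additive. The proof applies Bochner's projective limit theorem, and so depends on the fact that any two partitions have a common refinement.

In quantum statistics that fact is false. Events are projections, partitions are measurements, and two measurements have a common refinement only if they commute. One can still state, for each measurement, a prior on its outcome probabilities, and require these priors to agree when outcomes are merged. Do they determine a prior on the state of the system? If all of them are point masses, the question is answered by Gleason's theorem [8]. For general priors there are three obstacles.

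(i) **No directed index set.** Bochner's theorem does not apply. The family does not specify a joint law for $X(p)$ and $X(q)$ unless $p$ and $q$ commute.

(ii) **Positivity.** Moments are given only on commuting tuples of projections. Even if they extend to multilinear forms, it is not evident that these are positive on other tuples.

(iii) **Atoms.** Dirichlet distributions still form a projective family. But the Dirichlet process is built from point masses, and the algebra of all bounded operators has no states that assign probability zero or one to every event.

We treat (i) and (ii) together. Any tuple of operators can be made orthogonal by changing it on a subspace of arbitrarily small mean mass, and we show that the resulting moment does not depend, in the limit, on how this is done. The argument requires infinite dimension, and so does the representation it leads to. For (iii), we decompose moments according to set partitions of the observations. The decomposition shows that atoms are the only obstruction.

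Sec. 1.1 states the results, and Secs. 1.2 and 1.3 give examples and references. Sec. 2 collects facts about projections. Sec. 3 determines the moments of a projective family, and Sec. 4 assembles them into a law. Appendix A contains the counterexamples for finite algebras.

### 1.1. Main result

Throughout, $\mathcal M$ is a von Neumann algebra acting on a separable complex Hilbert space $H$. The principal example is the algebra $B(H)$ of all bounded operators. Write $[n]=\{1,\dots,n\}$, and let $\triangle_n$ be the unit simplex in $\mathbb R^n$.

A *partition* is a tuple $I=(p_1,\dots,p_n)$ of mutually orthogonal projections in $\mathcal M$ with sum $1$. Zero cells are allowed. A map $\theta:[n]\to[m]$ acts on partitions by
$$\theta I=\Bigl(\sum_{i\in\theta^{-1}(j)}p_i\Bigr)_{j\in[m]},$$
and maps $\triangle_n$ to $\triangle_m$ by the same formula. Suppose a probability measure $P_I$ on $\triangle_n$ is given for each $n$ and each partition $I$ with $n$ cells. The family $\langle P_I\rangle$ is *projective* if
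$$P_{\theta I}=\theta P_I\qquad\text{for all }I\text{ and }\theta. \tag{1.1}$$
No continuity or measurability in $I$ is assumed. Let $X_I$ have law $P_I$. The *mean* and the *collision probability* of a projective family are
$$G_0(p):=\mathbb E\,X_{(p,1-p)}(1),\qquad \kappa:=\inf_I\ \mathbb E\sum_i X_I(i)^2 .$$

Let $\mathbf S(H)$ be the Polish space of density operators on $H$, with the trace norm. Define $\phi_I(\rho):=(\operatorname{tr}\rho p_1,\dots,\operatorname{tr}\rho p_n)$.

**Theorem 1.1.** *Let $H$ be separable and infinite-dimensional, and let $\langle P_I\rangle$ be a family of laws indexed by the partitions of $B(H)$. The following are equivalent.*

1. *The family is projective, $G_0$ is σ-additive on orthogonal sequences of projections, and $\kappa=0$.*
2. *There is a Borel probability measure $P$ on $\mathbf S(H)$ with $P_I=\phi_IP$ for all $I$.*

*The measure $P$ is unique.*

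The first two conditions in (1) are those of [17]. The third asks only for one sequence of measurements along which two observations become unlikely to agree.

We also describe the families with $\kappa>0$. Let $W$ be the set of sequences $w_1\ge w_2\ge\dots\ge0$ with $\sum_j w_j\le1$, in the product topology. Let $K$ be the set of positive functionals $\sigma$ on $\mathcal M$ with $\sigma(1)\le1$, in the weak\* topology. Both spaces are compact.

**Definition 1.2.** A *paintbox* on $\mathcal M$ is a sequence $(\Lambda_r)_{r\ge0}$, where $\Lambda_r$ is an $r$-linear map from $\mathcal M^r$ to the Radon measures on $W\times K$, such that:

- $\Lambda_r(a_1,\dots,a_r)\ge0$ whenever all $a_j\ge0$;
- $\Lambda_{r+1}(a_1,\dots,a_r,1)=\Lambda_r(a_1,\dots,a_r)$;
- $\Lambda_0$ is a probability measure under which $\sigma(1)+\sum_jw_j=1$ almost surely.

For each partition $I$, a paintbox determines random variables $(w,\sigma,\xi_1,\xi_2,\dots)$ by
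$$\mathbb P\bigl((w,\sigma)\in\cdot\,,\ \xi_1=i_1,\dots,\xi_r=i_r\bigr)=\Lambda_r(p_{i_1},\dots,p_{i_r}).$$
It *generates* the family of laws of
$$X_I(i):=\sigma(p_i)+\sum_{j\ge1}w_j\,\mathbf 1\{\xi_j=i\}. \tag{1.2}$$

This family is projective, by multilinearity. The law of $(w,\sigma)$ is the same for all measurements, whereas the position $\xi_j$ of an atom is defined only after a measurement has been chosen. By a *random state* we mean a random element of $K$ with Radon law and $\sigma(1)=1$.

The algebra $\mathcal M$ is *properly infinite* if it contains two isometries whose range projections sum to $1$. Examples are $B(H)$ with $\dim H=\infty$ and all algebras of type II$_\infty$ or III.

**Theorem 1.3.** *Let $\mathcal M$ be a von Neumann algebra on a separable Hilbert space.*

*(a) If $\mathcal M$ is properly infinite, every projective family is generated by a paintbox. The law $\Lambda_0$ is unique, and*
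$$\kappa=\mathbb E\sum_jw_j^2 .$$
*The family consists of the marginals of a random state if and only if $\kappa=0$.*

*(b) If $\mathcal M$ has a noncommutative finite direct summand, some projective family is not generated by any paintbox.*

Thus, among algebras without a commutative summand, the representation characterizes the properly infinite ones.

Part (a) rests on a result for finitely many observations, which does not require exchangeability. Call a multilinear form $T$ *positive* if $T(a_1,\dots,a_r)\ge0$ whenever all $a_j\ge0$. Let $\mathcal P_k$ be the set of set partitions of $[k]$, and write $\pi'\le\pi$ if $\pi'$ refines $\pi$. For $\mathbf i\in[n]^k$, let $\ker\mathbf i\in\mathcal P_k$ consist of the level sets of $t\mapsto i_t$. If $\mathbf i$ is constant on $B$, denote its value there by $i(B)$.

**Theorem 1.4.** *Let $\mathcal M$ be properly infinite and separably acting, and fix $k$. For each partition $I$ with $n$ cells, let $Q_I$ be a law on $[n]^k$. Suppose that $Q_{\theta I}=(\theta\times\dots\times\theta)Q_I$ for all $I$ and $\theta$. Then there are unique positive forms $T_\pi$, $\pi\in\mathcal P_k$, with one argument for each block of $\pi$, such that*
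$$Q_I(\mathbf i)=\sum_{\pi\le\ker\mathbf i}T_\pi\bigl(p_{i(B)}:B\in\pi\bigr). \tag{1.3}$$

Conversely, any positive forms with $\sum_\pi T_\pi(1,\dots,1)=1$ define such a family. Formula (1.3) says that the $k$ trials are grouped at random, in a way that does not depend on the measurement. Trials within a group repeat one outcome, as repeated measurements of one system do. Different groups behave like separate systems, each of which could be given its own measurement.

### 1.2. Examples

Combining Theorem 1.1 with the classical de Finetti theorem gives a quantum de Finetti theorem whose hypotheses involve only repetitions of a single measurement.

**Corollary 1.5.** *Let $H$ be separable and infinite-dimensional. For each partition $I$ of $B(H)$, let an exchangeable law on infinite sequences of its outcomes be given, consistently under the maps $\theta$. Suppose that the probabilities for one trial are σ-additive, and that the probability of two trials agreeing has infimum zero over $I$. Then there is a unique law $P$ on $\mathbf S(H)$ such that, for every $I$ and $k$,*
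$$\mathbb P_I(i_1,\dots,i_k)=\int\prod_{t=1}^k\operatorname{tr}(\rho p_{i_t})\,P(d\rho).$$

The next example shows that the condition on $\kappa$ cannot be dropped.

**Corollary 1.6 (Dirichlet family).** *Let $G_0$ be a normal state on $B(H)$, with $H$ separable and infinite-dimensional, and let $\alpha>0$. The laws $P_I=\mathrm{Dir}(\alpha G_0(p_1),\dots,\alpha G_0(p_n))$ form a projective family with σ-additive mean, but are not the marginals of any random state.*

Indeed, $\mathbb E\sum_iX_I(i)^2\ge1/(1+\alpha)$ for every $I$. A paintbox for this family has $\sigma=0$, Poisson–Dirichlet weights, and $\Lambda_r(a_1,\dots,a_r)=G_0(a_1)\cdots G_0(a_r)\Lambda_0$. Other laws of the weights give the marginals of other species sampling priors, such as the normalized inverse Gaussian process [15]. By Theorem 1.3, none of these families comes from a random state unless its weights vanish.

**Remark 1.7.** The forms in (1.3) need not be positive functionals on a tensor product. If $q\in B(H)$ is a projection of rank two, then $T(a,b)=\frac12\operatorname{tr}(aqbq)$ is a positive form, and $Q_I(i,j)=T(p_i,p_j)$ is a consistent family. The functional defined by $T$ takes the value $-\frac12$ on the antisymmetric projection of $qH\otimes qH$. By uniqueness, this family has no representation by functionals positive on the tensor product.

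### 1.3. Related work

The commutative problem goes back to Ferguson [7] and is solved on Polish spaces in [17]; see [16] for a recent account of priors constructed in this way. Our last step, from σ-additivity of the mean to σ-additivity of almost every realization, follows the reasoning of [17]. The paintbox description of exchangeable set partitions is due to Kingman [12].

Gleason's theorem was extended to von Neumann algebras by Christensen [5] and Yeadon [22], and to vector-valued measures by Bunce and Wright [2]. The vector-valued theorem would apply if all variables $X(p)$ were already given on one probability space. Here the existence of such a coupling is the question. Gleason's theorem can also be read as a statement about consistent families of measures on commutative subalgebras; see de Silva and Barbosa [6], who attribute this reading to de Groote. We consider consistent families of *laws of* measures.

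Multilinear Gleason theorems are due to Kläy, Randall and Foulis [13], Rudolph and Wright [19], and Wallach [21]. Quantum de Finetti theorems are due to Størmer [20] and Hudson and Moody [9]. Caves, Fuchs and Schack [4] gave a proof by informationally complete measurements, which Barrett and Leifer [1] extended to nonsignalling states on finite-dimensional test spaces. All these results start from joint probabilities for *different* measurements on different systems. In Theorem 1.4 such probabilities are part of the conclusion. Once they are available, we construct $\sigma$ by a variant of the idea in [1, 4].

Lemma 2.3(c) is a form of Naimark's dilation theorem. In finite dimension, the gap between positivity on orthogonal pairs and positivity on all pairs is studied in the theory of cross-positive maps [14].

## 2. Background: Large projections

In Secs. 2 and 3, $\mathcal M$ is properly infinite. We use the comparison theory of projections [11, Chapter 6], and write $e^\perp=1-e$. Call a projection $e$ *large* if it is equivalent to $1$, that is, if it is the range projection of an isometry in $\mathcal M$. A projection dominating a large one is large. If $e$ is large, then $e\mathcal Me\cong\mathcal M$, and $e$ is a sum of $n$ large projections for every $n$.

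For a positive functional $g$, put $\|x\|_g:=g(xx^*)^{1/2}$. This is a seminorm, and $\|xy\|_g\le\|x\|_g\|y\|$. Splitting a large projection into sufficiently many pieces gives the following property.

> **(R)** Let $e$ be large and $\delta>0$. There are arbitrarily many isometries $v$ with $\|v\|_g\le\delta$ whose ranges are mutually orthogonal, lie under $e$, and leave a large part of $e$ unused.

We use two published results.

**Theorem 2.1** ([8, 5, 22]). *On a von Neumann algebra without a summand of type I$_2$, every finitely additive function from the projections to $[0,\infty)$ extends uniquely to a positive linear functional.*

**Theorem 2.2** (Kadison [10]). *If $\mathcal R$ is a von Neumann algebra on a separable Hilbert space, every normal element of $M_n(\mathcal R)$ is conjugate, by a unitary of $M_n(\mathcal R)$, to a diagonal matrix.*

An *effect* is an element $a$ with $0\le a\le1$. A *fuzzy partition* is a finite tuple of effects with sum $1$.

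**Lemma 2.3.**

*(a) For each partition, each positive functional $g$ and each $\varepsilon>0$, some large projection $e$ with $g(e)<\varepsilon$ commutes with all cells.*

*(b) Any two large projections have large subprojections that are orthogonal to each other.*

*(c) For each fuzzy partition $(a_i)$ and each large $e$, there is a partition $(p_i)$ with $e^\perp p_ie^\perp=e^\perp a_ie^\perp$ for all $i$.*

*Proof.* Choose isometries $v_1,\dots,v_n$ with $\sum_jv_jv_j^*=1$. Then $x\mapsto(v_i^*xv_j)$ identifies $\mathcal M$ with $M_n(\mathcal M)$. By Theorem 2.2, every self-adjoint $h$ therefore commutes with $n$ large projections of sum $1$.

(a) Apply this to $h=\sum_i ip_i$ with $n>g(1)/\varepsilon$.

(b) Let the two projections be $uu^*$ and $vv^*$, with $u,v$ isometries, and put $y=v^*u$. Write $1=f_1+f_2$ with $f_1,f_2$ large and commuting with $y^*y$. Let $q$ be the range projection of $yf_1$. Then $q^\perp yf_1=0$. Since $f_1y^*yf_2=0$, also $qyf_2=0$.

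By the comparison theorem, there is a central projection $z$ with $zq\precsim zq^\perp$ and $z^\perp q^\perp\precsim z^\perp q$. In a properly infinite algebra, $b^\perp\precsim b$ implies $b\sim1$: the projection $b$ must be properly infinite, so it contains two orthogonal copies of itself. Hence
$$s:=zq^\perp+z^\perp q\qquad\text{and}\qquad f:=zf_1+z^\perp f_2$$
are large, and $syf=0$. The required projections are $ufu^*$ and $vsv^*$.

(c) The operator $V=\sum_iv_ia_i^{1/2}$ is an isometry. The projection $1-Ve^\perp V^*$ dominates $VeV^*$, so it is large and hence equivalent to $e$. There is thus a unitary $U$ with $Ue^\perp=Ve^\perp$. Take $p_i=U^*v_iv_i^*U$. ∎

For a positive $r$-linear form $T$, define the positive functional $g_T(a):=\sum_iT(1,\dots,a,\dots,1)$, where $a$ occupies position $i$.

**Lemma 2.4.** *If $a_i,b_i$ are effects and $e$ is a projection with $e^\perp a_ie^\perp=e^\perp b_ie^\perp$ for all $i$, then*
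$$|T(a_1,\dots,a_r)-T(b_1,\dots,b_r)|\le2r\,\bigl(g_T(1)g_T(e)\bigr)^{1/2}.$$

*Proof.* Change one argument at a time. With effects in the other positions, $T$ is a positive functional $\varphi\le g_T$ of the remaining argument. The difference $d=a_i-b_i$ satisfies $\|d\|\le1$ and $d=ed+e^\perp de$. By the Cauchy–Schwarz inequality, $|\varphi(d)|\le2(\varphi(1)\varphi(e))^{1/2}$. ∎

## 3. Moments of projective families

This section proves Theorem 1.4. We first consider trials with distinct outcomes, and then account for repeated outcomes by induction.

### 3.1. Extension from orthogonal tuples

A function $F$ of $r$ mutually orthogonal projections is *additive in each argument* if
$$F(\dots,p'+p'',\dots)=F(\dots,p',\dots)+F(\dots,p'',\dots)$$
whenever $p'$, $p''$ and the remaining arguments are mutually orthogonal.

**Proposition 3.1.** *Let $\mathcal M$ be properly infinite, and let $F$ be defined on $r$-tuples of mutually orthogonal projections and additive in each argument. Suppose there is a positive functional $g$ with $0\le F(p_1,\dots,p_r)\le g(p_i)$ for all $i$. Then $F$ extends uniquely to a positive $r$-linear form on $\mathcal M$.*

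Call $x\in\mathcal M^r$ *orthogonal* if $x_i^*x_j=0$ for $i\ne j$. Call it *admissible* if, in addition, some large projection $e$ *annihilates* it, meaning that $ex_i=0$ for all $i$. Let $\chi_t$ be the indicator function of $(t,\infty)$. For admissible $x$, define
$$f(x):=\int_{(0,\infty)^r}F\bigl(\chi_{t_1}(x_1x_1^*),\dots,\chi_{t_r}(x_rx_r^*)\bigr)\,dt .$$
The integrand is bounded, monotone in each variable and of bounded support, so the integral exists. On admissible tuples of projections, $f=F$.

Fix the entries $x_j$, $j\ne i$, of an admissible tuple, and suppose their norms are at most $R$. Let $q$ be the complement of the sum of their range projections. Then $q$ is large, so Theorem 2.1 applies to $q\mathcal Mq$. For fixed $(t_j)_{j\ne i}$, it extends $F$, as a function of its $i$th argument, to a positive functional on $q\mathcal Mq$ dominated by $g$. This functional vanishes if some $t_j\ge R^2$. Integrating, and using $a=\int_0^\infty\chi_t(a)\,dt$ for $a\ge0$, we obtain
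$$f(x)=\varphi(x_ix_i^*),\qquad 0\le\varphi\le R^{2r-2}g\ \text{ on }q\mathcal Mq, \tag{3.1}$$
where $\varphi$ depends only on the fixed entries.

Below, $C$ denotes constants depending only on $r$, $R$ and $g(1)$. The map $y\mapsto\varphi(yy^*)^{1/2}$ is a seminorm on $q\mathcal M$. Hence, if two admissible tuples with entries of norm at most $R$ differ only in position $i$, then
$$|f(x)-f(x')|\le C\|x_i-x_i'\|_g . \tag{3.2}$$

We need a way to make an arbitrary tuple $z$ orthogonal. Let $u_{ij}$, $i<j$, be isometries whose ranges are orthogonal to each other and to the ranges of all $z_l$. Put
$$z_i^\sharp:=z_i+\sum_{j>i}u_{ij}-\sum_{j<i}u_{ji}z_j^*z_i . \tag{3.3}$$
For $i<j$, the only isometry occurring in both $z_i^\sharp$ and $z_j^\sharp$ is $u_{ij}$. Therefore
$$(z_i^\sharp)^*z_j^\sharp=z_i^*z_j-z_i^*z_j=0 .$$
If $\|z_i\|\le R$ and $\|u_{ij}\|_g\le\delta$ throughout, then $\|z_i^\sharp\|\le C$ and $\|z_i^\sharp-z_i\|_g\le C\delta$.

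The next lemma is the central step. It does not follow from (3.2) by direct substitution, because replacing $x_i$ by $y_i$ generally destroys orthogonality.

**Lemma 3.2.** *If $x,y$ are admissible tuples with entries of norm at most $R$, then*
$$|f(x)-f(y)|\le C\max_i\|x_i-y_i\|_g .$$

*Proof.* Suppose first that one large projection $e$ annihilates both tuples. Choose isometries $v_1,\dots,v_r$ and $u_{ij}$ under $e$ as in (R), and let $e_0$ be the unused part of $e$. Define
$$y_l':=y_l+v_l,\qquad z_j:=x_j-\sum_lv_ly_l^*x_j,\qquad x':=z^\sharp .$$
Both $x'$ and $y'$ are orthogonal. For $l\ne j$,
$$x_l^*x_j'=0,\qquad (y_l')^*x_j'=y_l^*x_j-y_l^*x_j=0,\qquad y_l^*y_j'=0 .$$
We can therefore pass from $x$ to $x'$, from $x'$ to $y'$, and from $y'$ to $y$, changing one entry at a time. Every intermediate tuple is orthogonal, is annihilated by $e_0$, and has entries of norm at most $C$. Moreover $\|x_j'-x_j\|_g\le C\delta$ and $\|y_j'-y_j\|_g\le\delta$. Applying (3.2) to these $3r$ steps gives
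$$|f(x)-f(y)|\le C\bigl(\max_i\|x_i-y_i\|_g+\delta\bigr).$$
Let $\delta\to0$.

In general, let $e$ and $s$ be large projections annihilating $x$ and $y$, respectively. By Lemma 2.3(b) and (R), we may assume $es=0$ and $g(s)\le\delta^2$. The tuple $z_i:=s^\perp x_i$ is annihilated by both $e$ and $s$, and $\|z_i-x_i\|_g\le R\delta$. Form $z^\sharp$ using isometries under $e$ chosen by (R). The unused part of $e$ annihilates $x$ and $z^\sharp$, while $s$ annihilates $z^\sharp$ and $y$. Apply the first case to each of these pairs, and let $\delta\to0$. ∎

*Proof of Proposition 3.1.* Choose large projections $e_m$ with $g(e_m)\to0$, and isometries $u_{ij}$ under each $e_m$ as in (R). For any $z\in\mathcal M^r$, the tuples $z^{(m)}:=(e_m^\perp z)^\sharp$ are admissible and bounded in norm, and converge to $z$ in $\|\cdot\|_g$. By Lemma 3.2, the limit
$$\bar f(z):=\lim_mf(z^{(m)})$$
exists. It is the same along every norm-bounded sequence of admissible tuples converging to $z$ in $\|\cdot\|_g$.

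By (3.3), the first $r-1$ entries of $z^{(m)}$ do not depend on $z_r$. The last entry is $L_mz_r$, for an operator $L_m$ that does not depend on $z_r$ either. Thus (3.1) gives
$$\bar f(z)=\lim_m\varphi_m(L_mz_rz_r^*L_m^*),$$
with $\varphi_m$ independent of $z_r$. So $\bar f$ is an additive and positively homogeneous function of $z_rz_r^*$. The indices in (3.3) can be taken in any order without changing $\bar f$, and hence the same holds in every position. It follows that
$$T(a_1,\dots,a_r):=\bar f(a_1^{1/2},\dots,a_r^{1/2}),\qquad a_i\ge0,$$
extends to a positive $r$-linear form.

Let $p$ be a tuple of orthogonal projections. By Lemma 2.3(a), there are large $e_m$ commuting with $p$ such that $g(e_m)\to0$. The tuples $e_m^\perp p$ are admissible and converge to $p$ in $\|\cdot\|_g$. By additivity,
$$0\le F(p)-F(e_m^\perp p)\le\sum_ig(e_mp_i)\le g(e_m).$$
Hence $T(p)=\lim_mF(e_m^\perp p)=F(p)$.

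Finally, let $T'$ be another positive extension, and let $a_1,\dots,a_r$ be effects. Complete $a_1/r,\dots,a_r/r$ to a fuzzy partition, and apply Lemma 2.3(c) with $(g_T+g_{T'})(e)\to0$. The two forms agree on the resulting projections. By Lemma 2.4, they agree at $(a_1/r,\dots,a_r/r)$, so $T=T'$. ∎

### 3.2. Repeated outcomes

*Proof of Theorem 1.4.* Let $\pi\in\mathcal P_k$, and let $p=(p_B)_{B\in\pi}$ be orthogonal projections. Denote by $m_\pi(p)$ the probability that, for each block $B$, all trials in $B$ have outcome $p_B$. By consistency, this number is the same for all partitions that have the $p_B$ as distinct cells.

The expected number of trials with a given outcome is additive in that outcome. By Theorem 2.1 it extends to a positive functional $g$, and $m_\pi(p)\le g(p_B)$ for all $B$.

For $\pi'\le\pi$, let $p[\pi']$ be the tuple that assigns $p_B$ to every block of $\pi'$ contained in $B$. Then (1.3) is equivalent to
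$$m_\pi(p)=\sum_{\pi'\le\pi}T_{\pi'}(p[\pi'])\qquad\text{for all }\pi\text{ and }p. \tag{3.4}$$
We construct $T_\pi$ by induction, starting from the finest set partition. Suppose the forms have been constructed, and (3.4) holds, for all strict refinements of $\pi$. Put
$$F(p):=m_\pi(p)-\sum_{\pi'<\pi}T_{\pi'}(p[\pi']).$$
Clearly $F(p)\le g(p_B)$. We show that $F$ is additive in each argument and non-negative. Proposition 3.1 then gives both existence and uniqueness of $T_\pi$.

*Additivity.* Split one entry as $p_B=q'+q''$. Write $p'$ and $p''$ for the tuples with $p_B$ replaced by $q'$ and by $q''$. For $\emptyset\ne S\subsetneq B$, let $\pi_S$ be obtained by splitting $B$ into $S$ and $B\setminus S$, and let $p^S$ assign $q'$ and $q''$ to these two blocks. Distinguishing which trials in $B$ fall in $q'$ gives
$$m_\pi(p)-m_\pi(p')-m_\pi(p'')=\sum_Sm_{\pi_S}(p^S)=\sum_S\sum_{\pi'\le\pi_S}T_{\pi'}(p^S[\pi']).$$
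For each $\pi'<\pi$, multilinearity gives
$$T_{\pi'}(p[\pi'])-T_{\pi'}(p'[\pi'])-T_{\pi'}(p''[\pi'])=\sum_{S:\,\pi'\le\pi_S}T_{\pi'}(p^S[\pi']).$$
Summing over $\pi'$ and subtracting, we find $F(p)=F(p')+F(p'')$.

*Non-negativity.* Put $g':=g+\sum_{\pi'<\pi}g_{T_{\pi'}}$, so that $|F(p)|\le g'(p_B)$ for every $B$. Fix $p$ and an integer $N$. By Lemma 2.3(a), choose a large $e$ commuting with $p$ such that $g'(e)<\varepsilon$. Split it into large projections $e_B$, $B\in\pi$, and set
$$\tilde p_B:=e^\perp p_B+e_B .$$
These projections are large and mutually orthogonal. By additivity, $|F(\tilde p)-F(p)|\le2\varepsilon$.

Apply Lemma 2.3(c) in the algebra $\tilde p_B\mathcal M\tilde p_B$, to the large projection $e_B$ and the fuzzy partition with $N$ equal cells. This splits $\tilde p_B$ into projections $p_{B,1},\dots,p_{B,N}$ with
$$e^\perp p_{B,j}e^\perp=e^\perp(p_B/N)e^\perp .$$
Expand $F(\tilde p)$ by additivity into $N^{|\pi|}$ terms, one for each choice of a piece from every $\tilde p_B$. In each term, discard the non-negative contribution of $m_\pi$. By Lemma 2.4, the value of $T_{\pi'}$ in each term tends to $N^{-|\pi'|}T_{\pi'}(p[\pi'])$ as $\varepsilon\to0$. Therefore
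$$F(p)\ge-\sum_{\pi'<\pi}N^{|\pi|-|\pi'|}\,T_{\pi'}(p[\pi']).$$
Every $\pi'$ in the sum has more blocks than $\pi$. Letting $N\to\infty$ gives $F(p)\ge0$. ∎

## 4. Atoms and σ-additivity of random states

Definition 1.2 and formula (1.2) apply without change to a fuzzy partition $A=(a_1,\dots,a_n)$. We first compute the moments of a paintbox. The following lemma holds on any von Neumann algebra, and is also used in Appendix A.

**Lemma 4.1.** *For each paintbox and each $k$, there are positive forms $T_\pi$, $\pi\in\mathcal P_k$, such that every fuzzy partition $A$ satisfies*
$$\mathbb E\prod_{t=1}^kX_A(i_t)=\sum_{\pi\le\ker\mathbf i}T_\pi(a_{i(B)}:B\in\pi).$$
*For $k=2$, the form $T_{12}$ of the one-block set partition satisfies $T_{12}(1)=\mathbb E\sum_jw_j^2$.*

*Proof.* Expand the product using (1.2). The terms are indexed by maps $j:[k]\to\{0,1,2,\dots\}$, where $j(t)=0$ selects the summand involving $\sigma$. Let $\pi(j)$ consist of the non-empty sets $j^{-1}(l)$, $l\ge1$, and the singletons $\{t\}$ with $j(t)=0$.

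The term indexed by $j$ vanishes unless $\pi(j)\le\ker\mathbf i$. In that case its expectation is the value, at $b_B=a_{i(B)}$, of
$$\int\prod_{j(t)\ge1}w_{j(t)}\prod_{j(t)=0}\sigma(b_{\{t\}})\ d\Lambda_r\bigl(b_{j^{-1}(1)},\dots,b_{j^{-1}(r)}\bigr),$$
where $r=\max j$ and $b_\emptyset:=1$. This is a positive form in $(b_B)$. Let $T_\pi$ be the sum of these forms over all $j$ with $\pi(j)=\pi$. The sums converge, since the values of all the forms at $(1,\dots,1)$ add up to one. The formula for $T_{12}(1)$ is the case $j(1)=j(2)\ge1$. ∎

**Proposition 4.2.** *On a properly infinite algebra, every projective family is generated by a paintbox.*

*Proof.* For each $k$, apply Theorem 1.4 to $Q_I(\mathbf i):=\mathbb E\prod_{t\le k}X_I(i_t)$.

*Step 1: The random set partition.* Permuting the trials in (1.3) gives another representation of the same laws. Summing the representation for $k+1$ trials over the last outcome gives a representation for $k$ trials. By uniqueness, the probabilities $T_\pi(1,\dots,1)$ are therefore invariant under permutations and consistent in $k$. They are the laws of the restrictions $\Pi_k$ of an exchangeable random partition of $\mathbb N$.

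For $\pi\in\mathcal P_k$, list the blocks with at least two elements as $B_1,B_2,\dots$ in order of decreasing size, breaking ties by least elements. Put $w_j(\pi)=|B_j|/k$, with value zero if $B_j$ does not exist. By Kingman's theorem [12], [18, Chapter 2], each $w_j(\Pi_k)$ converges almost surely, as does the proportion of singletons, and these limits sum to one. Consequently
$$\lim_{r\to\infty}\ \limsup_{k\to\infty}\ \mathbb E\sum_{j>r}w_j(\Pi_k)=0 . \tag{4.1}$$

*Step 2: Frequencies among the singletons.* Fix a state $g_0$ and a free ultrafilter on $\mathbb N$. Limits in $k$ are from now on taken along this ultrafilter.

Let $a=(a_1,\dots,a_r)$ have positive entries, and let elements $b_t$ be given for some of the singletons $\{t\}$ of $\pi$. Write $T_\pi[a;(b_t)]$ for the value of $T_\pi$ with $a_j$ at block $B_j$, with $b_t$ at block $\{t\}$, and with $1$ at all other blocks. If $B_j$ does not exist for some $j\le r$, include a factor $g_0(a_j)$ instead. For $\psi\in C(W)$, define
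$$L(\psi;a;b_1,\dots,b_m):=\lim_k\sum_{\pi\in\mathcal P_k}\frac{\psi(w(\pi))}{k^m}\sum_{t_1,\dots,t_m}T_\pi[a;\,b_1\text{ at }t_1,\dots,b_m\text{ at }t_m],$$
where $t_1,\dots,t_m$ range over distinct singletons of $\pi$. This expression is multilinear in the $a_j$ and $b_l$, and is unchanged by appending $1$ to $a$. If the $b_l$ are effects, it is bounded by $\|\psi\|_\infty\prod_j\|a_j\|$.

Now let $C=(c_1,\dots,c_n)$ be a fuzzy partition. Consider pairs $(\pi,\eta)$, where $\eta$ labels the singletons of $\pi$ by elements of $[n]$. Give such a pair the mass $T_\pi[a;(c_{\eta(t)})]$, and put $D(i):=|\eta^{-1}(i)|/k$. Let $\nu_k(a;C)$ be the image of this measure under $(\pi,\eta)\mapsto(w(\pi),D)$. It lives on the compact space $W\times[0,1]^n$, so the weak limit $\nu(a;C):=\lim_k\nu_k(a;C)$ exists.

Expand a product $D(i_1)\cdots D(i_m)$ as $k^{-m}$ times a sum over $m$-tuples of singletons. At most $m^2k^{m-1}$ of these tuples have a repeated entry, so
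$$\int\psi(w)D(i_1)\cdots D(i_m)\,d\nu(a;C)=L(\psi;a;c_{i_1},\dots,c_{i_m}). \tag{4.2}$$

*Step 3: The measures $\Lambda_r$.* Let $\mathcal E$ be the set of effects, and let $S\subset\mathcal E$ have $s<\infty$ elements. Complete $(b/s)_{b\in S}$ to a fuzzy partition $C$. Define $\sigma(b)$ as $s$ times the coordinate of $D$ belonging to $b/s$.

By (4.2), the image of $\nu(a;C)$ on $W\times[0,s]^S$ has moments $L(\psi;a;b_1,\dots,b_m)$. These are bounded uniformly in $m$, so the measure is carried by $W\times[0,1]^S$. They do not depend on $S$, so the measures are consistent as $S$ grows. We obtain a Radon measure $\Lambda_r(a)$ on $W\times[0,1]^{\mathcal E}$ with
$$\int\psi(w)\,\sigma(b_1)\cdots\sigma(b_m)\,d\Lambda_r(a)=L(\psi;a;b_1,\dots,b_m). \tag{4.3}$$
By the Stone–Weierstrass theorem, (4.3) determines $\Lambda_r(a)$. Hence $\Lambda_r$ extends multilinearly, and $\Lambda_{r+1}(a,1)=\Lambda_r(a)$.

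If $b$, $b'$ and $b+b'$ are effects, (4.3) shows that $(\sigma(b+b')-\sigma(b)-\sigma(b'))^2$ has integral zero. Every $\sigma$ in the support is thus additive on $\mathcal E$. Such a function is monotone and rationally homogeneous, hence homogeneous, and extends to a positive functional [3]. We may therefore regard $\Lambda_r(a)$ as a measure on $W\times K$.

*Step 4: The marginals.* Fix a partition $I$. By (1.3), the outcomes of $k$ trials can be generated by drawing $\pi$, together with labels $i(B)$ of its blocks, with probability $T_\pi(p_{i(B)}:B\in\pi)$. Let $\xi_j$ be the label of $B_j$. If $B_j$ does not exist, draw $\xi_j$ independently from $(g_0(p_i))_i$. The vector of outcome frequencies is
$$D+\sum_jw_j(\pi)\,\delta_{\xi_j},$$
where $D$ counts the labels of the singletons as in Step 2. By the law of large numbers, its law converges to $P_I$.

On the event $\{\xi_1=i_1,\dots,\xi_r=i_r\}$, the law of $(w(\pi),D)$ is $\nu_k(p_{i_1},\dots,p_{i_r};I)$. By (4.2) and (4.3), this converges to the image of $\Lambda_r(p_{i_1},\dots,p_{i_r})$ under $(w,\sigma)\mapsto(w,(\sigma(p_i))_i)$. For each fixed $r$, the frequency vector truncated to $j\le r$ thus converges in law to (1.2) truncated to $j\le r$. By (4.1) we may let $r\to\infty$, and conclude that (1.2) has law $P_I$.

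The case $I=(1)$ gives $\sigma(1)+\sum_jw_j=1$ almost surely. Hence $(\Lambda_r)$ is a paintbox. ∎

*Proof of Theorem 1.3(a).* Existence is Proposition 4.2.

For uniqueness of $\Lambda_0$, note that the forms in Lemma 4.1 are determined by the family, by Theorem 1.4. The family therefore determines the law of $X_A$ for every fuzzy partition $A$. Given effects $b_1,\dots,b_s$, complete $(b_l/s)_l$ to a fuzzy partition, and obtain $A$ by dividing each of its cells into $N$ equal parts.

All cells of $A$ are at most $1/N$. Two given atoms hence share a cell with probability at most $1/N$, so the ranked coordinates of $X_A$ converge in probability to $w$ as $N\to\infty$. Next, sum $\min(X_A(i),N^{-1/2})$ over the $N$ parts of $b_l/s$. By (1.2), the result differs from $\sigma(b_l)/s$ by at most
$$\sum_j\min(w_j,N^{-1/2}),$$
which tends to zero. The joint law of $(w,\sigma(b_1),\dots,\sigma(b_s))$ is thus determined, and so is $\Lambda_0$.

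To compute $\kappa$, write (1.3) for $k=2$ as
$$\mathbb E\sum_iX_I(i)^2=T_{12}(1)+\sum_iT_{1|2}(p_i,p_i).$$
The last sum is non-negative. Lemmas 2.3(c) and 2.4, applied to the fuzzy partition with $n$ equal cells, show that it can be made arbitrarily close to $T_{1|2}(1,1)/n$. Hence $\kappa=T_{12}(1)=\mathbb E\sum_jw_j^2$.

If $\kappa=0$, then $w=0$ almost surely, and $\sigma$ is a random state with marginals $P_I$. Conversely, a random state defines a paintbox with $w=0$ and $\Lambda_r(a)=\prod_jg_0(a_j)\Lambda_0$, so its marginals have $\kappa=0$. ∎

*Proof of Theorem 1.1.* Assume (1). Theorem 1.3(a) gives a random state $\sigma$ with marginals $P_I$. Let $q_m$ be finite-rank projections increasing to $1$. The sequence $\sigma(q_m^\perp)$ decreases, and its expectation $G_0(q_m^\perp)$ tends to zero by σ-additivity. It therefore tends to zero almost surely. Since
$$|\sigma(a)-\sigma(q_maq_m)|\le2\|a\|\,\sigma(q_m^\perp)^{1/2},$$
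almost every $\sigma$ is the norm limit of the normal functionals $\sigma(q_m\cdot q_m)$, each of which depends continuously on $\sigma$. Thus $\sigma=\operatorname{tr}(\rho\,\cdot)$ for a Borel random density operator $\rho$, whose law is the required $P$.

Assume (2). Projectivity is immediate, and σ-additivity of $G_0$ follows by monotone convergence. The map $\rho\mapsto\operatorname{tr}(\rho\,\cdot)$ is continuous, so it takes $P$ to a Radon law on the states. By Theorem 1.3(a), $\kappa=0$ and this law is determined by the marginals. It in turn determines the joint law of the matrix entries of $\rho$, and hence $P$. ∎

## Appendix A. Finite algebras

We prove Theorem 1.3(b). An algebra with a noncommutative finite summand has a summand of type I$_d$, with $2\le d<\infty$, or of type II$_1$. In each case we construct a projective family whose moments of some order have no representation (1.3) by positive forms. By Lemma 4.1, no paintbox generates such a family. The same examples show that the conclusion of Theorem 1.4 fails on these algebras for some $k$.

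### A.1. Type I$_d$

Start with $\mathcal M=M_d(\mathbb C)$, and fix $\lambda\in\triangle_d$ with distinct coordinates. For every partition $J$ into $d$ projections of rank one, let $P_J$ be uniform on the permutations of $\lambda$. Setting $P_{\theta J}:=\theta P_J$ defines a projective family, in which $P_I$ depends only on the ranks of the cells.

Now choose one such partition $J_0$, and replace $P_{J_0}$ by the uniform law on the *even* permutations of $\lambda$. Make the corresponding change at $\theta J_0$ for every injective $\theta$. If two cells are merged, their transposition exchanges even and odd permutations without changing the merged vector. The image of $P_{J_0}$ under a non-injective map is therefore unchanged, and the new family is still projective.

Some moment of this family is discontinuous at $J_0$. The right-hand side of (1.3) is norm-continuous, so there is no such representation.

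A general summand of type I$_d$ has the form $M_d(\mathcal A)$ with $\mathcal A$ commutative. A character of $\mathcal A$ gives a unital homomorphism $\mathcal M\to M_d(\mathbb C)$ that fixes constant matrices. The family pulled back along this map has the same discontinuity.

### A.2. Type II$_1$

A summand of type II$_1$ contains a unital copy of $M_6(\mathbb C)$. There is thus a bounded positive trace $\tau$ on $\mathcal M$ that restricts to the usual trace on this copy. Consider $M_4\oplus M_2\subset M_6$, with matrix indices starting at $0$, and put $h:=\operatorname{diag}(0,1,2,3)\oplus0$.

Define $\Phi:\mathcal M\to M_2$ by $\operatorname{tr}(\Phi(a)b)=\tau(ab)$ for $b\in M_2$. This map is positive, fixes $M_2$, and vanishes on $M_4$. For $a,b\in\mathcal M$ and $R\in M_2$, put
$$\Theta(a,b,R):=R_{11}\bigl[\tau(ahbh)-\tau(abh^2)\bigr]+81\,\tau\bigl(ab\,(R_{00}h^2-(R_{01}+R_{10})h+R_{11})\bigr).$$

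*Construction of the family.* We claim that $\Theta(p,p',R)\ge0$ whenever $R\ge0$ and the projections $p,p'$ are equal or orthogonal. It suffices to take $R=xx^*$ with $x=(x_0,x_1)\in\mathbb C^2$. For commuting $a,b$, the expression in square brackets is unchanged when $h$ is replaced by $h-t$, for real $t$. Hence
$$\Theta(p,p',R)=|x_1|^2\,\tau\bigl(p(h-t)p'(h-t)\bigr)+\tau\Bigl(pp'\bigl(81|x_0h-x_1|^2-|x_1|^2(h-t)^2\bigr)\Bigr).$$
The first term is non-negative. Choose $t\in\{0,1,2,3\}$ to minimize $|x_0t-x_1|$. For every $s$ in the spectrum $\{0,1,2,3\}$ of $h$,
$$|x_0||s-t|\le2|x_0s-x_1|\qquad\text{and}\qquad|x_1|\le|x_0s-x_1|+3|x_0| .$$
These give $|x_1||s-t|\le9|x_0s-x_1|$, so the second term is non-negative as well.

For a partition $I$, draw $(\xi_1,\xi_2,\xi_3)$ with
$$\mathbb P(\xi_1=i,\ \xi_2=j,\ \xi_3=l)=\frac{\Theta(p_i,p_j,\Phi(p_l))}{\Theta(1,1,\Phi(1))},$$
and set $X_I:=\frac13(\delta_{\xi_1}+\delta_{\xi_2}+\delta_{\xi_3})$. The denominator is $81\,\tau(h^2+1)>0$. The family is projective because $\Theta$ is trilinear. Write $X(p)$ for the mass of a cell $p$.

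*Its third moments.* Suppose that the third moments satisfy (1.3), and let $T$ be the form belonging to the finest set partition. Take orthogonal projections $p,p'\in M_4$ and a projection $c\in M_2$. The variable $\xi_3$ cannot select $p$ or $p'$, so
$$T(p,p',c)=\mathbb E[X(p)X(p')X(c)]=\gamma\,c_{11}\operatorname{tr}(php'h) \tag{A.1}$$
for a constant $\gamma>0$.

Let $\varepsilon_0,\dots,\varepsilon_3$ be the standard basis of $\mathbb C^4$, and put $e_t=\varepsilon_t\varepsilon_t^*$. For $t=0,1,2,3$, let
$$R_t:=\begin{pmatrix}1&t\\ t&t^2\end{pmatrix},$$
and let $c_t:=R_t/(1+t^2)$ be its range projection. We have $\Theta(e_t,1,c_t)=0$, and $\Theta(e_t,c_t,R)=0$ for all $R$. The same holds with the first two arguments exchanged. Hence $X(e_t)X(c_t)=0$ almost surely. All terms in (1.3) are non-negative, so
$$T(e_t,1,R_t)=T(1,e_t,R_t)=0 .$$

For $x,y\in\mathbb C^4$, the function $T(xx^*,yy^*,R_t)$ is a positive semidefinite quadratic form in each variable, with $\varepsilon_t$ as a null vector. It is therefore unchanged when a multiple of $\varepsilon_t$ is added to $x$ or to $y$. For $t\ge1$, apply (A.1) to the orthogonal vectors $x=\varepsilon_0+\varepsilon_t$ and $y=\varepsilon_0-\varepsilon_t$. This gives
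$$T(e_0,e_0,R_t)=\gamma\,t^2\,|\langle x,hy\rangle|^2=\gamma\,t^4 .$$
The resulting formula also holds for $t=0$, since $\varepsilon_0$ is then the null vector. But $R_3-3R_2+3R_1-R_0=0$, whereas $3^4-3\cdot2^4+3=36\ne0$. This contradicts linearity of $T$, and completes the proof of Theorem 1.3(b). ∎

The family just constructed has $\kappa\ge\frac13$. We do not know whether, on an algebra of type II$_1$, every projective family with $\kappa=0$ comes from a random state.
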